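\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,comma,round]{natbib}

\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Ranking by points and a converse to Zermelo's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a round-robin, the league table agrees with statistical inference when the outcomes follow the adjacent categories model whose slopes are the points awarded. We prove that it agrees in no other case, even if only very large leads are required to be respected. We assume only that the players are exchangeable members of an infinite population and that every outcome is possible in every pairing. No skills, transitivity or parametric form are postulated. For any points rule there are then two alternatives. Either scalar skills exist, the outcomes follow the adjacent categories model, and the table is an optimal ranking in every season; or there is $c>0$ such that every large enough league of $M$ players has a season in which one player leads another by $cM$ points and is at least as strong with posterior probability at most $\e^{-cM}$. The same alternatives hold for maximum likelihood and maximum a posteriori estimation in any family of ordinal models. When the outcomes depend on skill differences, point counting itself follows: a continuous, strictly increasing function of the players' records that respects the estimated order must be equivalent to a constant-sum points rule.
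\end{abstract}

\section{Introduction}\label{Sec:Intro}

A league table makes a claim about the players: of two who have faced the same opposition, the one with more points is the better. \citet{Zermelo29} and \citet{Ford57} showed that maximum likelihood endorses this claim in the model of \citet{Bradley52}. \citet{Szczecinski26} extended their theorem to ordinal outcomes and to home advantage, using the adjacent categories (AC) model. That work also shows that, among models based on skill differences, the points total is a sufficient statistic only for the AC model with a constant-sum rule.

A league, however, does not claim that its table is a sufficient statistic. It claims only that the order is right, and it may well concede that a lead of a few points proves nothing. This is a much weaker demand. Sufficiency is a system of identities, which an arbitrarily small change of the model can destroy. Agreement of orders is a system of inequalities, and in a league of fixed size these survive small changes. One might therefore expect a large class of models, or of nonparametric priors over models, to justify the table. Our objective is to find that class.

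We find that it contains nothing beyond the AC model. We start from an arbitrary exchangeable law for the results, and ask only that leads proportional to the length of the season be respected. This forces the existence of one real skill per player, the multinomial logistic form of the outcome probabilities, and the equality of the slopes with the points. Thus a table that is approximately right in all seasons of large leagues is exactly right in all seasons of every league. The result covers every points rule, including those that are not constant-sum.

The argument also applies to estimated skills, where it gives a converse to Zermelo's theorem. It further lets us drop the assumption that the table is made by adding points. In a difference model, if any continuous, strictly increasing formula in the numbers of wins, draws and losses respects the estimated order, then that formula is a constant-sum points rule up to a change of scale.

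Section~\ref{Sec:Model} defines the setting and states the main result (Theorem~\ref{Th:main}). Section~\ref{Sec:Estimation} treats estimated skills, Sec.~\ref{Sec:Examples} gives examples, and Sec.~\ref{Sec:Conclusions} concludes. The three theorems rest on Proposition~\ref{Prop:core}, which is proved in the Appendix.

\section{Leagues and ranking strategies}\label{Sec:Model}

Each pair among $M$ players has one \emph{meeting}, whose outcome lies in a finite, partially ordered set $\mcY$. The outcome $y$ for one player is the outcome $\bar y$ for the other, and $\bar{\bar y}=y$. There is a worst outcome $0$ and a best outcome $w=\bar0\ne0$. A \emph{season} is an array $Y=(Y_{i,j})_{i\ne j}$ with $Y_{j,i}=\bar Y_{i,j}$.

In a single round-robin, $\mcY=\{0,\ldots,L-1\}$ and $\bar y=L-1-y$. In a double round-robin, a meeting consists of a home match and an away match. Its outcome is a pair $(y_1,y_2)$, ordered coordinatewise, which the opponent sees as $(L-1-y_2,L-1-y_1)$. Home advantage is therefore included in all that follows.

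\subsection{Ranking by points}

A \emph{points rule} is a non-decreasing real function $y\mapsto\xi_y$, normalized to $\xi_0=0$ and $\xi_w=1$. It is \emph{constant-sum} if $\xi_y+\xi_{\bar y}=1$ for all $y$. The \emph{record} $f_i$ of player $i$ is the empirical distribution of the outcomes $Y_{i,l}$, $l\ne i$, and the \emph{score} is
\begin{align}
 s_i=\sum_{l\ne i}\xi_{Y_{i,l}}=(M-1)\ip{\xi}{f_i}.
\end{align}
The table sorts the players by their scores.

\subsection{Leagues without an outcome model}

A \emph{league} is a random season on the players $1,2,\ldots$ whose law is unchanged when finitely many of them are relabelled. We write $\pi_M(Y)$ for the probability that the first $M$ players produce the season $Y$. The law may describe a mechanism, or the beliefs of a forecaster who is uncertain about the mechanism.

By the theorem of \citet{Aldous81} and \citet{Hoover79}, see \citet[Theorem~7.22]{Kallenberg05}, every league can be generated as follows. Draw independent variables $\omega,U_1,U_2,\ldots$, uniform on $[0,1]$. Given these, draw the $Y_{i,j}$, $i<j$, independently with probabilities $P_y(U_i,U_j)$. The measurable \emph{kernel} $P$ depends on $\omega$ and satisfies
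\begin{align}\label{reciprocity}
 P_y(u,z)=P_{\bar y}(z,u).
\end{align}
The type $U_i$ may encode any number of attributes. Our only assumption is that \emph{$P_y(U_1,U_2)>0$ almost surely for every $y$}; no uniform lower bound is needed. We write
\begin{align}
 \ell_y(u,z)=\log\frac{P_y(u,z)}{P_0(u,z)}.
\end{align}

We compare two players in two ways. The first uses their types. Player $i$ is \emph{at least as strong} as $j$, written $i\succeq j$, if $\ell_y(U_i,z)\ge\ell_y(U_j,z)$ for all $y$ and almost all $z$. We write $i\succ j$ if $i\succeq j$ but not $j\succeq i$. The league is \emph{ordered} if any two players are almost surely comparable. For binary outcomes this is strong stochastic transitivity.

The second comparison uses observable results only. Suppose that $i$ obtained the outcome $0$ against each member of a set of opponents not containing $j$. Interchanging the results of $i$ and $j$ against these opponents is called a \emph{transfer from $j$ to $i$}. If a transfer at a single opponent $l$ turns $Y$ into $Y'\ne Y$, we call
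\begin{align}\label{odds}
 \pi_M(Y')/\pi_M(Y)
\end{align}
the \emph{odds for $i$}. These are the odds that the better of the two results against $l$ belongs to $i$, given the two results and the rest of the season. For binary outcomes they are at least one exactly when, given all the other matches, $i$ is at least as likely as $j$ to beat $l$.

\subsection{Agreement with the table identifies the AC model}\label{Sec:main}

A kernel is \emph{AC with slopes $\xi$} if there are a real function $\theta$ and intercepts $\alpha_y=\alpha_{\bar y}$ such that
\begin{align}\label{AC}
 P_y(u,z)=\frac{\exp\bigl(\alpha_y+\xi_y\theta(u)+\xi_{\bar y}\theta(z)\bigr)}
 {\sum_{x\in\mcY}\exp\bigl(\alpha_x+\xi_x\theta(u)+\xi_{\bar x}\theta(z)\bigr)}.
\end{align}
For a constant-sum rule this depends on $\theta(u)-\theta(z)$ alone and is the usual AC model. We keep the name for other rules. A league is AC with slopes $\xi$ if, for almost every $\omega$, \eqref{AC} holds almost everywhere. The intercepts and the distribution of the skills $\theta_i=\theta(U_i)$ may depend on $\omega$, so they can be unknown and have any prior.

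\begin{theorem}[When the table is right]\label{Th:main}
Fix a league and a points rule $\xi$.
\begin{itemize}
\item[(A)] If the league is AC with slopes $\xi$, then it is ordered and, for every $M$ and every season,
\begin{align}\label{right}
 s_i\ge s_j\implies \Pr\{i\succ j\mid Y\}\ge\Pr\{j\succ i\mid Y\}.
\end{align}
The odds \eqref{odds} are at least one whenever $i$ has at least as many points as $j$ outside their meetings with $l$.
\item[(B)] Otherwise there is $c>0$ such that, for every sufficiently large $M$, some season has players $i,j$ with
\begin{align}\label{wrong}
 s_i\ge s_j+cM\qquad\text{and}\qquad\Pr\{i\succeq j\mid Y\}\le\e^{-cM}.
\end{align}
Some season also has players with $s_i\ge s_j+cM$ and an opponent at whom the odds for $i$ are at most $\e^{-c}$.
\end{itemize}
\end{theorem}

The last statement involves no latent quantity. It says that a forecaster whose odds never go against a large lead is using scalar skills and the model \eqref{AC}. For ordered leagues we obtain a statement about optimal ranking.

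\begin{corollary}[Optimality of the table]\label{Cor:Kendall}
In an ordered league, the table with a suitable tie-break minimizes the posterior expected number of misordered pairs in every season, for infinitely many $M$, if and only if the league is AC with slopes $\xi$. It then does so for every $M$ and every tie-break.
\end{corollary}

\begin{proof}
In case (A), \eqref{right} shows that the table minimizes the contribution of each pair. In case (B), interchange the positions of the players in \eqref{wrong}. This lowers the number of misordered pairs by at least one if $j\succ i$, and raises it by at most $2M$ otherwise. For large $M$ its expectation decreases.
\end{proof}

The proof of Theorem~\ref{Th:main} begins by reducing \eqref{AC} to a condition on four players.

\begin{lemma}[Four players]\label{Lem:four}
A positive kernel is AC with slopes $\xi$ if and only if, for all $y$ and $u,u',z,z'$,
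\begin{align}\label{four}
 \ell_y(u,z)-\ell_y(u',z)=\xi_y\bigl[\ell_w(u,z')-\ell_w(u',z')\bigr].
\end{align}
The same is true when both conditions are read almost everywhere.
\end{lemma}

\begin{proof}
Under \eqref{AC}, both sides equal $\xi_y[\theta(u)-\theta(u')]$. Conversely, fixing $u',z'$ in \eqref{four} gives $\ell_y(u,z)=\xi_y\theta(u)+\beta_y(z)$ for some functions $\theta,\beta_y$. By \eqref{reciprocity},
\[
 \xi_y\theta(u)+\beta_y(z)=\ell_{\bar y}(z,u)-\ell_w(z,u)
 =(\xi_{\bar y}-1)\theta(z)+\beta_{\bar y}(u)-\beta_w(u).
\]
Fixing $u$ gives $\beta_y(z)=\alpha_y+(\xi_{\bar y}-1)\theta(z)$, and hence \eqref{AC}. By \eqref{reciprocity} again, $\alpha_y-\alpha_{\bar y}$ does not depend on $y$, so it is zero. In the almost-everywhere version, the points to be fixed are supplied by Fubini's theorem.
\end{proof}

A failure of \eqref{four} will mean that entropy can be increased without changing any score. We state the consequence of this in a form general enough for Sec.~\ref{Sec:Estimation}.

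Let $e_y$ be the point mass at $y$. A \emph{standings function} is a continuous function $R$ of the record with $R(e_0)=0$, $R(e_w)=1$, and $0<R(f)<1$ whenever $f$ has positive entries. An example is $R(f)=\ip{\xi}{f}$.

A \emph{profile} is a pair $p=(p^1,p^2)$ of positive distributions on $\mcY$, describing a player's results against two kinds of opponent. Its record is $f(p)=(p^1+p^2)/2$, and $H(p)$ is the average of the two entropies. A pair of profiles $(p^\circ,q)$ is a \emph{witness against $R$} if there is $d$ such that $p^\circ+d$ and $q-d$ are profiles,
\begin{align}\label{gain}
 H(p^\circ+d)+H(q-d)>H(p^\circ)+H(q),
\end{align}
and there are profiles $p$ arbitrarily close to $p^\circ$ for which
\begin{align}\label{sweep}
 R\bigl((1-\tau)f(p)+\tau f(q-d)\bigr)
 =R\bigl((1-\tau)f(p+d)+\tau f(q)\bigr)=:\sigma(\tau),\quad 0\le\tau\le1,
\end{align}
with $\sigma$ strictly monotone.

Finally, \emph{weights} are positive functions $\pi_M$ on seasons that are invariant under relabelling. They \emph{support} $(p^\circ,q)$ if for every $\varepsilon>0$ there are integers $K=K_M\to\infty$, $K=o(M)$, with the following properties.
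\begin{itemize}
\item[(W1)] $\sum_Y\pi_M(Y)\le\e^{o(KM)}$.
\item[(W2)] Assign to each of at most $K$ players $i$ a profile $r(i)\in\{p^\circ,q\}$, and to each of some other players $l$ a kind $\kappa(l)\in\{1,2\}$. Uniformly over these choices and over the matrices $X$ of results of the former players against the latter,
\[
 \sum_{Y\text{ containing }X}\pi_M(Y)\ \ge\ \e^{-o(KM)}\prod_{i,l}\e^{-\varepsilon}\,r(i)^{\kappa(l)}_{X_{i,l}}.
\]
\end{itemize}

\begin{proposition}[A witness overturns a large lead]\label{Prop:core}
If the weights support a witness against $R$, there is $c>0$ with the following property. For every sufficiently large $M$ there are a season $Y$, players with $R(f_i)\ge R(f_j)+c$, and a transfer from $j$ to $i$ whose result $Y'$ satisfies $\pi_M(Y')\le\e^{-cM}\pi_M(Y)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{App:proof}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th:main}]
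(A) Here $i\succeq j$ means $\theta_i\ge\theta_j$. Given $\omega$, the skills are independent and identically distributed, and the likelihood is $\e^{s_i\theta_i+s_j\theta_j}$ times a factor symmetric in $\theta_i,\theta_j$. Interchanging the two skills multiplies it by $\e^{-(s_i-s_j)(\theta_i-\theta_j)}$, which gives \eqref{right}. If $t_i\ge t_j$ are the points outside the meetings with $l$, and $Y_{j,l}=y$, the same symmetry gives
\[
 \pi_M(Y')-\pi_M(Y)=\tfrac12\Ex\Bigl[S\,\bigl(\e^{t_i\theta_i+t_j\theta_j}-\e^{t_i\theta_j+t_j\theta_i}\bigr)\bigl(\e^{\xi_y\theta_i}-\e^{\xi_y\theta_j}\bigr)\Bigr]\ge0,
\]
where $S>0$ is the symmetric factor, which is the same for $Y$ and $Y'$.

(B) We first find a witness. By Lemma~\ref{Lem:four}, the four distributions
\[
 \bigl(P(U_1,U_3),\,P(U_1,U_4);\ P(U_2,U_3),\,P(U_2,U_4)\bigr)
\]
violate \eqref{four} with positive probability. The support of their law therefore contains a pair of profiles $(p^\circ,q)$ that violates it for some $y$. Put
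\begin{align}\label{direction}
 d=t\,\bigl(e_y-e_0,\ -\xi_y(e_w-e_0)\bigr).
\end{align}
The derivative of $H(p^\circ+d)+H(q-d)$ at $t=0$ is $-\tfrac12$ times the difference between the two sides of \eqref{four}. Thus \eqref{gain} holds for a small $t$ of suitable sign. Since $\ip{\xi}{d^1+d^2}=0$, \eqref{sweep} holds for $R(f)=\ip{\xi}{f}$. The function $\sigma$ is affine, and it is not constant after an arbitrarily small change of $p^\circ$. So $(p^\circ,q)$ is a witness.

Next we check that the probabilities $\pi_M$ support it. Condition (W1) is immediate. For (W2), draw two auxiliary types $U,U'$. For $\kappa=1,2$, let $I_\kappa$ be the set of $z$ at which, coordinatewise,
\[
 P(U,z)\ge\e^{-\varepsilon/2}(p^\circ)^\kappa,\qquad P(U',z)\ge\e^{-\varepsilon/2}q^\kappa .
\]
By the choice of $(p^\circ,q)$, there is $\gamma>0$ such that both sets have measure at least $2\gamma$ with positive probability. Given $\omega$, the function $P(U,\cdot)$ is a random element of a separable $L^1$ space, so it almost surely lies in the support of its own law. The same holds for $P(U',\cdot)$. Hence any $K$ further types have, with positive probability, their functions as close as we wish in $L^1$ to $P(U,\cdot)$ or $P(U',\cdot)$, according to their assigned profiles.

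By Markov's inequality there is therefore an event of probability at least $c_K>0$ on which all these types satisfy the displayed bounds, with $\varepsilon$ in place of $\varepsilon/2$, on subsets of $I_1$ and $I_2$ of measure at least $\gamma$. Here $\gamma$ does not depend on $K$, and $c_K$ can be taken the same for all assignments to at most $K$ players. The opponents fall in the required subsets with conditional probability at least $\gamma^M$. Letting $K_M\to\infty$ so slowly that $K_M=o(M)$ and $c_{K_M}\ge\e^{-M}$ gives (W2).

Now take $Y,Y'$ from Proposition~\ref{Prop:core}. On the event $i\succeq j$, a transfer from $j$ to $i$ almost surely does not lower the likelihood. Hence
\[
 \pi_M(Y')\ge\Pr\{i\succeq j\mid Y\}\,\pi_M(Y),
\]
which gives \eqref{wrong} after decreasing $c$. Finally, carry out the transfer one opponent at a time. There are fewer than $M$ steps and the lead never decreases, so at one of them the odds are at most $\e^{-c}$.
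\end{proof}

\subsection{Relation to earlier characterizations}\label{Sec:related}

Part (A) is the interchange argument of \citet{Buhlmann63} and \citet{Huber63}, who established the optimality of ranking by row sums. The form \eqref{AC} for rules that are not constant-sum is also known. Models of this form are used for rugby by \citet{Hamilton21}, and for football in Firth's alt-3 model, see \citet[Sec.~8.2]{Hamilton23}. What is new is part (B).

The closest earlier converse is that of \citet{Buhlmann63}, who single out the Bradley--Terry model among independent binary comparisons through exact requirements on the win counts; see \citet[Sec.~2.4]{Hamilton23}. The characterizations of \citet{Andersen77} and \citet{Szczecinski26} start from a model with real skills and require exact sufficiency. For exchangeable arrays, \citet{Lauritzen08} and \citet{Lauritzen18} study laws whose probabilities are functions of the row and column sums, or of the degrees. Part (B) uses no such identity. It places no condition on players with equal or close scores, and it allows arbitrary mixtures of kernels.

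Some ingredients of the proof are borrowed. The Bradley--Terry model maximizes entropy at given expected scores \citep{Joe88}, and \eqref{direction} is the variation behind that fact. The Appendix also uses auxiliary objects that enable a transformation and are then reused, together with prices dual to the permitted transformations. These ideas come from catalytic majorization \citep{Jonathan99} and from the theory of resource convertibility \citep{Fritz17}.

\section{Ranking by estimated skills}\label{Sec:Estimation}

We now replace the posterior by a point estimate, as in Zermelo's theorem.

\subsection{The converse to Zermelo's theorem}

An \emph{ordinal model} is a positive kernel $P_y(u,z)$, defined for real skills $u,z$ and satisfying \eqref{reciprocity}, in which two kinds of quantity are non-decreasing in $u$: the ratios $P_{y'}/P_y$ for $y\le y'$, and the probabilities of upward-closed sets of outcomes. For totally ordered outcomes the first condition implies the second. Two independent matches, each following such a law at its own venue, form an ordinal model for the meeting.

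Let $\mathcal F$ be any family of ordinal models, and let $\varphi$ be a bounded, positive function. We maximize
\begin{align}\label{objective}
 \mathcal L(\boldsymbol u,P;Y)=\prod_i\varphi(u_i)\prod_{i<j}P_{Y_{i,j}}(u_i,u_j)
\end{align}
over $\boldsymbol u\in\mathbb R^M$ and $P\in\mathcal F$. A prior density $\varphi$ gives the maximum a posteriori (MAP) estimate, and $\varphi\equiv1$ gives maximum likelihood. The family may be a single model, may contain parameters for draws and home advantage, or may consist of all ordinal models.

\begin{theorem}[Converse to Zermelo's theorem]\label{Th:MAP}
If every member of $\mathcal F$ is AC with slopes $\xi$, then $\sup_{u_i\ge u_j}\mathcal L=\sup\mathcal L$ whenever $s_i\ge s_j$. Otherwise there is $c>0$ such that, for every sufficiently large $M$, some season has players with
\begin{align}\label{MAP.wrong}
 s_i\ge s_j+cM\qquad\text{and}\qquad \sup_{u_i\ge u_j}\mathcal L\le\e^{-cM}\sup\mathcal L .
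\end{align}
\end{theorem}

\begin{proof}
In an ordinal AC model the function $\theta$ is non-decreasing, so the first statement follows by interchanging $u_i$ and $u_j$.

For the second, use the weights $\pi_M(Y)=\sup\mathcal L(\boldsymbol u,P;Y)$. We claim that, for any $P\in\mathcal F$ and any $u,u',z,z'$, they support
\begin{align}\label{pq}
 p^\circ=\bigl(P(u,z),P(u,z')\bigr),\qquad q=\bigl(P(u',z),P(u',z')\bigr).
\end{align}
Evaluating \eqref{objective} at skills taken from these four values, and summing over the results outside $X$, gives (W2) with the factor $\e^{-O(M)}$.

For (W1) we bound the sum of maximized likelihoods, the normalizing sum of \citet{Shtarkov87}. The skills can be sorted in $M!$ ways. For each opponent $l$ and outcome $y$, the probability $P_y(u_i,u_l)$ is the difference of two non-decreasing functions of $u_i$ with values in $[0,1]$. Round them down to multiples of $1/r$. Along the sorted list, each becomes one of at most $(M+1)^r$ sequences. The difference of the rounded values, increased by $1/r$, lies between $P_y$ and $P_y+2/r$. With $r=\lceil\sqrt M\rceil$ we get
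\[
 \sum_Y\pi_M(Y)\le(\sup\varphi)^M M!\,(M+1)^{2|\mcY|rM}\bigl(1+2|\mcY|/r\bigr)^{M^2}
 =\e^{O(M^{3/2}\log M)} .
\]
The claim follows with $K=\lceil M^{3/4}\rceil$.

If $P$ is not AC with slopes $\xi$, choose \eqref{pq} to violate \eqref{four}. By \eqref{direction} it is a witness. A transfer from $j$ to $i$ does not lower $\mathcal L$ when $u_i\ge u_j$, so
\begin{align}\label{MAP.transfer}
 \pi_M(Y')\ge\sup_{u_i\ge u_j}\mathcal L(\boldsymbol u,P;Y).
\end{align}
Proposition~\ref{Prop:core} now gives \eqref{MAP.wrong}.
\end{proof}

A \emph{difference model} is a continuous ordinal model of the form $P_y(u-z)$ that is not constant. We then write $\ell_y(u-z)$.

\begin{lemma}[Difference models]\label{Lem:difference}
If $\ell_y(u-z)-\ell_y(u'-z)$ does not depend on $z$, for all $y,u,u'$, then
\begin{align}\label{AC.difference}
 P_y(x)\propto\exp(\alpha_y+a\,\xi_yx)
\end{align}
for some $a>0$ and some constant-sum points rule $\xi$.
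\end{lemma}

\begin{proof}
The increments of the continuous function $\ell_y$ are invariant under translation, so $\ell_y(x)=\alpha_y+\delta_yx$. The slopes $\delta_y$ are non-decreasing in $y$, with $\delta_0=0$, and $a=\delta_w$ is positive because the model is not constant. By \eqref{reciprocity}, $\ell_y(x)=\ell_{\bar y}(-x)-\ell_w(-x)$, so $\delta_y+\delta_{\bar y}=a$. Take $\xi=\delta/a$.
\end{proof}

\begin{corollary}[Constant-sum rules]\label{Cor:constant}
Let $\mathcal F$ consist of one difference model. Unless $\xi$ is constant-sum and the model is \eqref{AC.difference}, the conclusion \eqref{MAP.wrong} holds.
\end{corollary}

\begin{proof}
If it fails, Theorem~\ref{Th:MAP} gives \eqref{four}. Lemma~\ref{Lem:difference} applies, and \eqref{four} identifies its rule with $\xi$.
\end{proof}

For a double round-robin with independent matches and the same points at both venues, these are the two conditions that \citet[Lemma~1]{Szczecinski26} derives from sufficiency at every schedule. For ordinal models they thus follow from approximate agreement of two orders on round-robins alone.

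\subsection{No other formula can replace the points}

So far the table was made by adding points. A league could instead use the ratio of wins to losses, or let the value of a draw depend on the number of wins. We call a standings function \emph{strictly increasing} if $R(f)>R(g)$ whenever $f\ne g$ and $f$ gives every upward-closed set at least as much mass as $g$ does. Any continuous function with this property becomes a standings function after an affine change of scale.

\begin{theorem}[Point counting is forced]\label{Th:formula}
Fix a difference model and a Gaussian prior, and choose a MAP estimate $\hat{\boldsymbol u}$ for each season. Let $R$ be a strictly increasing standings function. Suppose that for every $c>0$ there are arbitrarily large $M$ such that, in every season,
\begin{align}\label{respect}
 R(f_i)\ge R(f_j)+c\implies\hat u_i\ge\hat u_j .
\end{align}
Then the model is \eqref{AC.difference} for a constant-sum rule $\xi$, and $R(f)$ is a strictly increasing function of $\ip{\xi}{f}$.
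\end{theorem}

\begin{proof}
Suppose that the condition of Lemma~\ref{Lem:difference} fails for some $y$, $u>u'$ and $z,z'$. Take \eqref{pq} and $d=t(e_y-e_0,\,e_0-e_y)$. The entropy has a nonzero derivative at $t=0$, so \eqref{gain} holds for a suitable $t$. Since $d^1+d^2=0$, adding or subtracting $d$ changes no record, and \eqref{sweep} holds with $p=p^\circ$. Each component of $p^\circ$ stochastically dominates that of $q$, and $p^\circ\ne q$. Thus $f(p^\circ)$ dominates $f(q)$ and differs from it, so $\sigma$ is strictly decreasing. We have a witness against $R$, supported by the weights in the proof of Theorem~\ref{Th:MAP}. Proposition~\ref{Prop:core} and \eqref{MAP.transfer} contradict \eqref{respect}. This proves \eqref{AC.difference}.

In that model $s_i<s_j$ implies $\hat u_i<\hat u_j$. Indeed, interchanging the skills rules out $\hat u_i>\hat u_j$, and if $\hat u_i=\hat u_j$ the two stationarity equations give $s_i=s_j$. Any two distributions $f,g$ can be approximated by the records of two players in a large season. Hence \eqref{respect} shows that $\ip{\xi}{f}<\ip{\xi}{g}$ implies $R(f)\le R(g)$. Moving $f$ slightly towards $e_0$ and $g$ towards $e_w$ extends this to $\ip{\xi}{f}=\ip{\xi}{g}$. So $R$ is a function of $\ip{\xi}{f}$. Its values on the segment from $e_0$ to $e_w$ show that this function is strictly increasing.
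\end{proof}

\section{Examples}\label{Sec:Examples}

\paragraph{Models in common use.}
In the Thurstone model, $\ell_1(x)=\log[\Phi(x)/\Phi(-x)]$ grows quadratically. In the proportional-odds model with at least three outcomes, $\ell_1(x)$ has a finite limit as $x\to\infty$ and tends to $-\infty$ as $x\to-\infty$. Neither function is affine. Each model therefore overturns leads of order $M$ under every points rule. By Theorem~\ref{Th:formula}, no other strictly increasing standings function agrees with its MAP order either.

\paragraph{Rules in common use.}
The football rule $(0\text{-}1\text{-}3)$ and the ice hockey rule $(0\text{-}1\text{-}2\text{-}2)$ are not constant-sum, so no difference model respects all their large leads. Theorem~\ref{Th:main} identifies the leagues in which they are right. After rescaling the skills, a single football match must have
\[
 \text{loss}:\text{draw}:\text{win}\ =\ \e^{3\theta_j}:\nu\,\e^{\theta_i+\theta_j}:\e^{3\theta_i}.
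\]
The odds of a draw between two teams of skill $\theta$ are then $\nu\e^{-\theta}/2$. Thus the three-point table is right only if draws become rarer among strong teams at this exact rate. Under the hockey rule, the odds of overtime between equal teams must instead grow like $\e^{\theta}$.

\paragraph{The scope of the assumptions.}
No league of bounded size can decide between (A) and (B) through strict leads. Take Gaussian skills, and let the whole league follow the Thurstone model with probability $t$ and the Bradley--Terry model otherwise. At $t=0$ the inequality in \eqref{right} is strict whenever $s_i>s_j$. Given $M_0$, it therefore holds for all strict leads and all $M\le M_0$ when $t>0$ is small, although the league falls under (B).

Positivity cannot simply be omitted. If the stronger player always wins, the table is always right, and the kernel is not of the form \eqref{AC}.

\section{Conclusions}\label{Sec:Conclusions}

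We have asked what must be true of the results for the order of a league table to be justified. Our findings are as follows.

\begin{itemize}
\item Respecting large leads forces an exchangeable league to have scalar skills and to follow the AC model, with the points as slopes (Theorem~\ref{Th:main}). Among ordered leagues, these are exactly the ones in which the table is an optimal ranking (Corollary~\ref{Cor:Kendall}).
\item Zermelo's theorem holds in no other ordinal model, even up to $o(M)$ points (Theorem~\ref{Th:MAP}). In a difference model the rule must also be constant-sum (Corollary~\ref{Cor:constant}).
\item In a difference model, constant-sum point counting is the only continuous, strictly increasing summary of the record that can respect the estimated order (Theorem~\ref{Th:formula}).
\end{itemize}

Like Zermelo's theorem, these results concern all possible seasons. The seasons in which a lead of order $M$ is overturned may be very rare, and we have not estimated the constant $c$. There is therefore no conflict with the high-probability guarantees for counting wins in general models \citep{Shah18}, or with the close agreement that \citet{Szczecinski26} reports in real leagues. How much accuracy the table loses in a typical season is a separate question, which we have not treated.

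\appendix
\section{Proof of Proposition~\ref{Prop:core}}\label{App:proof}

Suppose that the conclusion fails. Then, along a sequence of values of $M$ to which we restrict ourselves, there are $\delta_M\to0$ such that
\begin{align}\label{free}
 \pi_M(Y')\ge\e^{-\delta_MM}\pi_M(Y)
\end{align}
for every transfer from $j$ to $i$ with $R(f_i)\ge R(f_j)+\delta_M$.

The plan is to turn players with profiles $p,q$ into players with profiles $q-d,p+d$, using only such transfers and a few auxiliary players. The new profiles can be realized in exponentially more ways, which will contradict (W1). We account for the auxiliary players by giving them prices.

\paragraph{Step 1: constants.}
Let $2\Theta>0$ be the difference between the two sides of \eqref{gain}. Choose $b>0$ and a neighbourhood of $p^\circ$ in which $p$ and $p+d$ are profiles, this difference is at least $\Theta$, and both expressions in \eqref{sweep} lie in $[2b,1-2b]$. Choose an integer $D\ge2$ such that $R\ge1-b/2$ on records giving mass at least $1-1/D$ to $w$, and $R\le b/2$ on those giving that much mass to $0$. Put
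\[
 C_0=1+\max_{\kappa,y}\bigl(-\log (p^\circ)^\kappa_y\bigr),\qquad C=6+2D|\mcY|C_0,\qquad
 \varepsilon=\min\{1,\Theta/(2C)\}.
\]
Take $K=K_M$ from (W1) and (W2) for this $\varepsilon$. Fix $p$ in the neighbourhood so that \eqref{sweep} holds with $\sigma$ strictly monotone, and so that each $p^\kappa$ has Kullback--Leibler divergence at most $\varepsilon$ from $(p^\circ)^\kappa$.

Let $m$ be a large integer, which stays fixed as $M\to\infty$. Round $p,q,d$ to multiples of $1/m$, with errors $O(1/m)$ and without changing their total masses. We keep their names, and set $p'=p+d$ and $q'=q-d$, so that
\begin{align}\label{conservation}
 p+q=p'+q'.
\end{align}
The function $\sigma$ still refers to the values before rounding. Put $B=Dm$ and $\sigma_j=\sigma(j/B)$ for $j=0,\ldots,B-1$.

Let $n$ be the largest multiple of $2B$ not exceeding $M-K$. We select $n$ players as \emph{columns} and divide them into $B$ \emph{blocks}. Each block consists of two \emph{cells} of $n/(2B)$ columns, one cell of each kind. A \emph{row} is the vector of results of another player against the columns. Its \emph{level} is the value of $R$ at its empirical distribution.

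The weight of a matrix of at most $K$ rows is the total weight of the seasons containing it. Since $M-n=o(M)$, the level of player $i$ differs from $R(f_i)$ by $o(1)$, uniformly in the remaining results. Summing \eqref{free} over those results gives the following fact.
\begin{quote}
A transfer between two rows, towards a row whose level is higher by at least a fixed positive amount, multiplies the weight of the matrix by at least $\e^{-o(n)}$.
\end{quote}

\paragraph{Step 2: items.}
A row is \emph{standard} if it is constant on each cell. For $r\in\{p,q,p',q'\}$, the \emph{batch} $E_r$ is the set of $m\times n$ matrices with two properties:
\begin{itemize}
\item each column of kind $\kappa$ contains each outcome $y$ exactly $mr^\kappa_y$ times;
\item on each cell of kind $\kappa$, the empirical distribution of each row is within $1/m$ of $r^\kappa$.
\end{itemize}
By the law of large numbers, the second property holds for a fraction $1-o(1)$ of the matrices that have the first. Hence
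\begin{align}\label{count}
 \lim_{n\to\infty}\tfrac1n\log|E_r|=mH(r)+O(\log m).
\end{align}

An \emph{item} is a standard row or one of the four batches. The set of items is finite and does not depend on $M$. For a vector $k$ of nonnegative integers indexed by the items, let $Z(k)$ be the total weight of the seasons in which specified disjoint groups of players realize these items, with multiplicities $k$. By invariance under relabelling, the choice of the groups does not matter. As long as at most $K$ rows are used, (W1) and (W2) give
\begin{align}\label{Z.bounds}
 \e^{n\ip{v^\circ}{k}-o(KM)}\le Z(k)\le\e^{o(KM)}
\end{align}
for a finite vector $v^\circ$. We may take $v^\circ=-C_0$ on standard rows. All the matrices of a batch have the same product in (W2). So, by \eqref{count} and the divergence bound, we may take $v^\circ(E_p)=v^\circ(E_q)=-3\varepsilon m$ when $m$ is large.

\paragraph{Step 3: exchanges.}
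An \emph{exchange} consists of two vectors of multiplicities $x,x'$ and a number $h$ such that
\begin{align}\label{exchange}
 Z(k+x')\ge\e^{nh-o(n)}Z(k+x),
\end{align}
uniformly in $k$ while at most $K$ rows are used. We list finitely many exchanges, all of which preserve the number of rows.

If the standard row $a$ is $0$ on the cell $e$, write $a^{e,y}$ for the row obtained by filling that cell with $y\ne0$. If $a$ and $\tilde a$ are both $0$ on $e$, and $a$ has a higher level than $\tilde a^{e,y}$, a single transfer gives the exchange
\begin{align}\label{simple}
 \{a,\tilde a^{e,y}\}\longrightarrow\{a^{e,y},\tilde a\},\qquad h=0 .
\end{align}

The other exchanges convert batches. Fix one of the $B$ cyclic orders of the blocks, and let $j(e)$ be the position of the block containing $e$. Take any $X\in E_p$ and any $X'\in E_{q'}$. We turn $X$ into $X'$ block by block in this order, first replacing the entries of the block by $0$ and then inserting those of $X'$. While the block in position $j$ is treated, every row has a record within $O(1/m)$ of $(1-j/B)f(p)+(j/B)f(q')$. We convert $E_q$ into $E_{p'}$ in the same way, but take the blocks \emph{in the reverse order}. The corresponding record is then within $O(1/m)$ of $(1-j/B)f(p')+(j/B)f(q)$.

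By \eqref{sweep} and uniform continuity, there is $\eta=\eta(m)>0$, tending to zero as $m\to\infty$, such that in both conversions these rows have levels within $\eta$ of $\sigma_j$. We choose $\eta$ so that changing the entries of any row on one cell also moves its level by at most $\eta$, and we take $m$ so large that $6\eta<b$.

We now carry out these replacements by transfers. For each cell $e$, choose two standard rows that are $0$ on $e$: a row $a_+$ with level in $\sigma_{j(e)}+[3\eta,4\eta]$, and a row $a_-$ with level in $\sigma_{j(e)}-[3\eta,4\eta]$. They exist because filling the other cells with $w$, one at a time, takes the level from $0$ to at least $1-\eta$ in steps of at most $\eta$. Let $e$ be of kind $\kappa$. For each $y\ne0$, supply $mp^\kappa_y$ copies of $a_+$ and $m(q')^\kappa_y$ copies of $a_-^{e,y}$.

To clear the cell, transfer the $t$-th entry $y$ of each column to the $t$-th copy of $a_+$ supplied for $y$. These copies stay at levels at least $\sigma_{j(e)}+2\eta$, above the rows of the batch. Because the column counts are exact, each copy ends as $a_+^{e,y}$. To refill the cell, transfer the entries of the copies of $a_-^{e,y}$ to the places prescribed by $X'$. These copies stay at levels at most $\sigma_{j(e)}-2\eta$, below the rows of the batch, and each ends as $a_-$.

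Every transfer goes to a row that is higher by at least $\eta$, and the number of transfers is bounded in terms of $m$. The auxiliary rows, before and after, do not depend on $X$ or $X'$. Averaging over $X\in E_p$ and summing over $X'\in E_{q'}$ proves \eqref{exchange} with
\[
 h=h_1:=\lim_{n\to\infty}\tfrac1n\log\bigl(|E_{q'}|/|E_p|\bigr).
\]
The conversion of $E_q$ into $E_{p'}$ is an exchange in the same way, with a gain $h_2$. By \eqref{count},
\begin{align}\label{h}
 \liminf_{m\to\infty}\,(h_1+h_2)/m\ge\Theta .
\end{align}
Our list consists of the exchanges \eqref{simple} and of these two conversions for each of the $B$ cyclic orders.

\paragraph{Step 4: prices.}
Divide the cells into $D$ groups of equal size. For a group $G$, let $T_G$ be the row equal to $0$ on $G$ and to $w$ elsewhere. For $y\ne0$, let $S_{G,y}$ be the row equal to $y$ on $G$ and to $0$ elsewhere. Let $k_0$ contain $E_p$ and $E_q$ once, and each of these $D|\mcY|$ rows $\lceil\varepsilon m\rceil$ times. For large $m$ we have $\ip{v^\circ}{k_0}\ge-C\varepsilon m$.

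We claim that some real vector $v$, indexed by the items, satisfies
\begin{align}\label{prices}
 v\le0,\qquad \ip{v}{k_0}\ge\ip{v^\circ}{k_0},\qquad
 \ip{v}{x'_t-x_t}\ge h_{(t)}\quad\text{for all }t,
\end{align}
where $(x_t,x'_t,h_{(t)})$ runs through the list of exchanges. If not, Farkas' lemma provides $\lambda_t,\mu\ge0$ with
\begin{align}\label{Farkas}
 \mu k_0+\sum_t\lambda_t(x'_t-x_t)\ge0,\qquad
 \zeta:=\mu\ip{v^\circ}{k_0}+\sum_t\lambda_th_{(t)}>0 .
\end{align}
The first condition defines a rational polyhedral cone and the second is open, so we may take $\lambda_t$ and $\mu$ to be integers.

Put $k_1=\sum_t\lambda_tx_t$ and start from the items $k_1+N\mu k_0$. One \emph{round} applies each exchange $\lambda_t$ times, to the items $k_1$. By \eqref{Farkas}, its output together with $\mu k_0$ again contains $k_1$. We can therefore perform $N$ rounds. Take $N$ to be the integer part of a small constant times $K$, so that at most $K$ rows are used. Then \eqref{Z.bounds} and \eqref{exchange} give
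\[
 \e^{o(KM)}\ \ge\ \exp\bigl(n\ip{v^\circ}{k_1}+nN\zeta-o(KM)\bigr).
\]
This is impossible, since $K\to\infty$ and $n\sim M$. The claim is proved.

Since $v\le0$, the second inequality in \eqref{prices} yields
\begin{align}\label{price.bounds}
 v(E_p)+v(E_q)\ge-C\varepsilon m,\qquad
 \sum_Gv(T_G)+\sum_{G,\,y\ne0}v(S_{G,y})\ge-C .
\end{align}

\paragraph{Step 5: the price of a cell increases with the level.}
For $s\ge0$, let $g_{e,y}(s)$ be the largest value of $v(a^{e,y})-v(a)$ over the standard rows $a$ that are $0$ on $e$ and have level at most $s$. This function is finite and non-decreasing. If such a row $a$ has level $s\ge2\eta$, then \eqref{simple} and \eqref{prices} give
\begin{align}\label{sandwich}
 g_{e,y}(s-2\eta)\le v(a^{e,y})-v(a)\le g_{e,y}(s).
\end{align}

Start from $T_G$ and fill the cells of $G$ with $y$, one at a time. All the levels are at least $1-b/2$, so \eqref{sandwich} and $v\le0$ give $\sum_{e\in G}g_{e,y}(1-b)\le-v(T_G)$. Do the same starting from the zero row. Now al the levels are at most $b/2$, and the definition of $g_{e,y}$ gives $\sum_{e\in G}g_{e,y}(b)\ge v(S_{G,y})$. By \eqref{price.bounds},
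\begin{align}\label{variation}
 \sum_{e,\,y\ne0}\bigl[g_{e,y}(1-b)-g_{e,y}(b)\bigr]\le|\mcY|\,C .
\end{align}
This bound does not depend on $m$.

\paragraph{Step 6: the contradiction.}
For a given cyclic order, add the inequalities \eqref{prices} for the two conversions. By \eqref{sandwich}, filling a row $a_+$ raises its price by at most $g_{e,y}(\sigma_{j(e)}+6\eta)$, and emptying a row $a_-^{e,y}$ lowers its price by at least $g_{e,y}(\sigma_{j(e)}-6\eta)$. By \eqref{conservation}, for each $e$ and $y$ the two conversions together fill as many rows as they empty, and this number is at most $2m$. Using $v(E_{p'}),v(E_{q'})\le0$ and \eqref{price.bounds}, we obtain
\begin{align}\label{final}
 \frac{h_1+h_2}{m}\le C\varepsilon+2\sum_{e,\,y\ne0}\bigl[g_{e,y}(\sigma_{j(e)}+6\eta)-g_{e,y}(\sigma_{j(e)}-6\eta)\bigr].
\end{align}

Average \eqref{final} over the $B$ cyclic orders. For each cell, $j(e)$ is then uniform on $\{0,\ldots,B-1\}$. The intervals $[\sigma_j-6\eta,\sigma_j+6\eta]$ lie in $[b,1-b]$; let $\chi_m$ be the largest fraction of them that have a common point. Since $g_{e,y}$ is non-decreasing, the average of each bracket is at most $\chi_m[g_{e,y}(1-b)-g_{e,y}(b)]$. By \eqref{variation} and the choice of $\varepsilon$,
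\[
 \frac{h_1+h_2}{m}\le\frac\Theta2+2|\mcY|\,C\,\chi_m .
\]
As $\sigma$ is continuous and strictly monotone and $\eta\to0$, we have $\chi_m\to0$. This contradicts \eqref{h} and completes the proof. \qed

\end{document}
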